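\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{claim}{Claim}
\newcommand{\np}{\mathrm{np}}
\newcommand{\pr}{\mathrm{p}}
\newcommand{\st}{\mathrm{s}}
\newcommand{\bM}{\mathbf M}
\newcommand{\bl}{\bm\lambda}
\newcommand{\bmu}{\bm\mu}
\newcommand{\od}{{\overline d}}
\newcommand{\oW}{\overline W}
\newcommand{\cA}{\mathcal A}
\newcommand{\cU}{\mathcal U}
\allowdisplaybreaks

\begin{document}
\title{Heterogeneous Demand-Private Coded Caching: Characterization Within a Factor of Three for Any Number of Users and Files}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study demand-private coded caching with $N$ files of arbitrary sizes and $K\ge2$ users with arbitrary cache capacities, in the limit of long files and with secret keys counted as cache content. We determine the optimal rate within a factor of $3$ for all parameters. The rate is approximated by an explicit convex program, the comparison is at equal cache capacities, and the converse covers coded and nonlinear schemes. The same method determines the worst-case rate without privacy within a factor of $32/15<2.14$. We also identify the cost of privacy. Let $\Omega$ be the total amount by which the $\min\{N,K\}$ largest files exceed the smallest cache, and let $R^*_{\np}$ be the optimal non-private worst-case rate. The optimal private rate lies between $\max\{\Omega,R^*_{\np}\}$ and $\Omega+3R^*_{\np}$. If demands must stay hidden from users who know the library, the same bounds hold with $\Omega$ summed over all files. The converse rests on a weighted form of Han's inequality, which lets a single chain of entropy inequalities account for all file sizes and cache capacities at once.
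\end{abstract}

\section{Introduction}
\label{sec:intro}

Coded caching, introduced by Maddah-Ali and Niesen~\cite{MN14}, concerns a server that holds $N$ files and reaches $K$ cache-equipped users over a shared link. The caches are filled before the demands are known, and one broadcast must then serve all users. The exact memory--rate trade-off is open in general, so the standard goal is a characterization within a constant factor. For equal files and equal caches, successive converse bounds~\cite{GR17,WBW18,YMA19} brought this factor down to $2.00884$.

In \emph{demand-private} coded caching, no user may learn anything about the requests of the others~\cite{WC21,Kamath19,GRKDK22}. For equal files and equal caches, the optimal rate was determined in~\cite{GRKDK22} within a factor of $3$ for $K<N$ and of $8$ for $N\le K$. A factor of $6$, valid also for multiple requests per user, is given in~\cite{LLKL26}. Exact results for ranges of small and large caches appear in~\cite{LLKL25,XCCX26}. Privacy against colluding users who know the library is treated in~\cite{YT21}.

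Less is known when sizes differ, even without privacy. For equal files, unequal caches and $K\le N$, a factor of $12$ is given in~\cite{WLTL15}. For unequal files and equal caches, a gap of order $\log K$ was obtained in~\cite{ZLWW15}. It was reduced to a constant in~\cite{ZLW19}, provided the library is several times larger than a cache. When both kinds of size are arbitrary, there are optimization-based schemes~\cite{DY20,WCJ19}, converse bounds~\cite{WCJ19}, and an exact solution for $N=K=2$~\cite{CPW22}, but we know of no published constant-factor guarantee. Eswar and Ravi~\cite{ER26} recently added demand privacy to this fully heterogeneous model and solved the case $N=K=2$. They found that privacy can raise the rate, and that enlarging the larger cache eventually stops helping. Their work raises two questions for general $N$ and $K$: what is the optimal rate, and how much of it is due to privacy?

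In this paper, we answer both questions up to small constants. Our main result, Theorem~\ref{thm:main}, applies to all $N$, all $K\ge2$ and all file and cache sizes, for long files and with keys charged to the caches. It determines the private rate within a factor of $3$ and the non-private worst-case rate within a factor of $32/15$. It also shows that, up to a constant multiple of the non-private rate, the cost of privacy is
\[
\sum_{n=1}^{\min\{N,K\}}(F_n-M_1)^+ ,
\]
where $F_1\ge F_2\ge\cdots$ are the file sizes and $M_1$ is the smallest cache. With equal caches, privacy therefore costs only a constant factor, whatever the file sizes. A single small cache, however, can multiply the rate by $\min\{N,K\}$.

The scheme is assembled from known parts. We cut the files into layers, extending the core--remainder split of~\cite{ER26}. Within a layer, some users are served under one-time pads and the rest by the virtual-user method of~\cite{WC21,Kamath19}. The new ingredients are the converse and the proof that it matches this scheme. The converse starts from the user-by-user decoding chain of~\cite{WBW18,YMA19}. Those works average over permutations of users and files, which requires equal sizes. We instead order the users by an unequal-probability sampling procedure of Till\'e~\cite{Tille96}, and show that Han's inequality~\cite{Han78} has a weighted form along this order. Successive users then request files from successive ranges of sizes, chosen so that the cache terms telescope. Subset entropy inequalities were used across several scales earlier, for multi-level popularity, in~\cite{HKD17}. Privacy enters through the argument behind the bound (DP1) of~\cite{ER26}.

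Section~\ref{sec:model} describes the model and Section~\ref{sec:results} states the results. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:discussion} discusses consequences and limitations. Two auxiliary statements are proved in the appendices.

\section{System Model and Problem Formulation}
\label{sec:model}

We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. For a vector $\bl$ and a set $\cU\subseteq[K]$, we write $\lambda(\cU)=\sum_{k\in\cU}\lambda_k$ and $\cU^c=[K]\setminus\cU$. There are $N\ge1$ files and $K\ge2$ users, with normalized sizes
\[
F_1\ge\dots\ge F_N>0,\qquad 0\le M_1\le\dots\le M_K .
\]
Put $\bM=(M_1,\dots,M_K)$. For a scale parameter $L$, the library $\oW=(W_1,\dots,W_N)$ consists of independent files, where $W_n$ is a uniform string of $\lceil F_nL\rceil$ bits. The server also holds a finite random variable $P$ independent of $\oW$.

In the \emph{placement phase}, user $k$ receives a cache content $Z_k$, which is an arbitrary function of $(\oW,P)$. In the \emph{delivery phase}, the server learns the demand vector $\od=(d_1,\dots,d_K)\in[N]^K$ and broadcasts $X_\od$, an arbitrary function of $(\od,\oW,P)$. We require zero-error recovery: there are functions $G_k$ such that
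\begin{equation}
W_{d_k}=G_k(d_k,Z_k,X_\od)\qquad\text{for all }k\text{ and }\od. \label{eq:dec}
\end{equation}

A scheme is \emph{private} if, for each $k$, the law of $(Z_k,X_\od)$ depends on $\od$ only through $d_k$. For independent random demands with full support, this is the usual condition $I(\overline D_{-k};Z_k,D_k,X_{\overline D})=0$, where $\overline D_{-k}$ lists the demands of the other users. A scheme is \emph{strongly private} if, for each $k$, the law of $(Z_k,X_\od,\oW)$ depends on $\od$ only through $d_k$.

A rate $R$ is \emph{achievable} if, for every $\epsilon>0$ and for arbitrarily large $L$, there is a scheme in which each $Z_k$ has at most $(M_k+\epsilon)L$ bits and each $X_\od$ has at most $(R+\epsilon)L$ bits. Let $R^*_\np$, $R^*_\pr$ and $R^*_\st$ be the infima of the rates achievable by arbitrary, private and strongly private schemes, respectively. Clearly $R^*_\np\le R^*_\pr\le R^*_\st$.

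\begin{remark}
In a private scheme the law of $X_\od$ does not depend on $\od$~\cite[Remark~1]{ER26}. The demand distribution thus plays no role, and worst-case and average rates agree. Without privacy, we consider only the worst case.
\end{remark}

\begin{remark}
\label{rem:keys}
Any key shared with user $k$ is part of $Z_k$ and occupies memory. Keys of $o(L)$ bits are free by the definition of achievability. The formal model of~\cite{ER26} does not count keys, but its converse uses $H(Z_k)\le M_k$ and so agrees with our convention. The distinction matters. For two unit files and caches $(0,2)$, an uncharged one-time pad gives rate $1$, whereas $R^*_\pr=2$. Corollary~\ref{cor:main} also covers the variant with \emph{uncharged keys}, in which each user may store any function of $P$ at no cost.
\end{remark}

\section{Results}
\label{sec:results}

We give the construction in Subsection~\ref{sub:constr}, the converse in Subsection~\ref{sub:conv}, and the resulting characterization in Subsection~\ref{sub:char}. The three problems $\nu\in\{\np,\pr,\st\}$ are treated together through the parameters
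\[
(Q_\np,\kappa_\np)=(N,0),\qquad (Q_\pr,\kappa_\pr)=(\min\{N,K\},1),\qquad (Q_\st,\kappa_\st)=(N,1).
\]

\subsection{General Construction via Layering}
\label{sub:constr}

Let $f_\ell=F_\ell-F_{\ell+1}$, with $F_{N+1}=0$. Since $F_n=\sum_{\ell\ge n}f_\ell$, the library splits into $N$ \emph{layers}. Layer $\ell$ holds one piece of size $f_\ell$ from each of $W_1,\dots,W_\ell$.

\begin{definition}[Modes and layered rate]
\label{def:modes}
A \emph{mode} of layer $\ell$ is one of the following vectors $(r,\mathbf m)=(r,m_1,\dots,m_K)$, which list a rate and the memory used by each user.
\begin{itemize}
\item The \emph{broadcast mode} has $r=\min\{\ell,Q_\nu\}$ and $\mathbf m=\mathbf 0$.
\item For $\cU\subseteq[K]$ and real $s\ge1$, the \emph{mode $(\cU,s)$} has $r=|\cU|+s-1$. It has $m_k=\kappa_\nu$ for $k\in\cU$ and $m_k=\ell/s$ for $k\notin\cU$.
\end{itemize}
The \emph{layered rate} $\Phi_\nu$ is the minimum of $\sum_\ell f_\ell r^{(\ell)}$ subject to $\sum_\ell f_\ell\mathbf m^{(\ell)}\le\bM$, where $(r^{(\ell)},\mathbf m^{(\ell)})$ ranges over convex combinations of the modes of layer $\ell$.
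\end{definition}

\begin{theorem}
\label{thm:ach}
For $\nu\in\{\np,\pr,\st\}$, we have $R^*_\nu\le\Phi_\nu$. Moreover,
\begin{equation}
\Phi_\nu=\sup_{\bl\in(0,\infty)^K}\Bigl\{\sum_{\ell=1}^N f_\ell\,\phi^\nu_\ell(\bl)-\bl\cdot\bM\Bigr\}, \label{eq:dual}
\end{equation}
where $\phi^\nu_\ell(\bl)$ is the minimum of $r+\bl\cdot\mathbf m$ over the modes of layer $\ell$.
\end{theorem}
\begin{IEEEproof}
See Subsection~\ref{sub:pfach}.
\end{IEEEproof}

Minimizing over $s$ gives the explicit form
\[
\phi^\nu_\ell(\bl)=\min\Bigl\{\ell,\;Q_\nu,\;\min_{\cU\subseteq[K]}\bigl[\,|\cU|+\kappa_\nu\lambda(\cU)+\chi\bigl(\ell\lambda(\cU^c)\bigr)\bigr]\Bigr\},
\qquad
\chi(z)=\begin{cases}z,&z\le1,\\ 2\sqrt z-1,&z\ge1.\end{cases}
\]
For fixed $|\cU|$ the bracket is concave in $\lambda(\cU)$, so only the sets of largest or of smallest weights need be examined. Thus \eqref{eq:dual} is a concave maximization in $K$ variables with an easily evaluated objective.

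\subsection{General Converse}
\label{sub:conv}

\begin{definition}[Profile]
\label{def:profile}
For $a\ge0$ and $\bmu\in(0,\infty)^K$, let
\[
\sigma(x)=\sum_{k=1}^K\min\{1,\mu_kx\},\qquad t_j=\min\{x:\sigma(x)=j\}\quad(j\in[K]).
\]
Put $T_0=a$ and $T_j=T_{j-1}+\max\{1,t_j\}$. The \emph{profile} $\Theta_{a,\bmu}$ is the piecewise linear function through $(0,0)$ and the points $(T_j,a+j)$, $0\le j\le K$, which is constant beyond $T_K$.
\end{definition}

Since $t_1<\dots<t_K$, the profile is concave, and its slopes lie in $[0,1]$.

\begin{theorem}
\label{thm:conv}
Let $\bmu\in(0,\infty)^K$. Let $a\ge0$ be arbitrary if $\nu\in\{\pr,\st\}$, and let $a=0$ if $\nu=\np$. Then
\begin{equation}
R^*_\nu+aM_1+\bmu\cdot\bM\;\ge\;\sum_{\ell=1}^N f_\ell\min\{\Theta_{a,\bmu}(\ell),\,Q_\nu\}. \label{eq:conv}
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Subsection~\ref{sub:pfconv}.
\end{IEEEproof}

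Since $\Theta_{a,\bmu}(\ell)\le\ell\le N$, the truncation at $Q_\nu$ matters only for $\nu=\pr$.

\subsection{Characterization for Arbitrary $N$ and $K$}
\label{sub:char}

For $\nu\in\{\pr,\st\}$, define the \emph{overflow}
\[
\Omega_\nu=\sum_{n=1}^{Q_\nu}(F_n-M_1)^+ .
\]

\begin{theorem}
\label{thm:main}
For all $N\ge1$, $K\ge2$, all file and cache sizes, and $\nu\in\{\pr,\st\}$,
\begin{align}
\tfrac13\,\Phi_\nu&\le R^*_\nu\le\Phi_\nu, \label{eq:mainp}\\
\tfrac{15}{32}\,\Phi_\np&\le R^*_\np\le\Phi_\np, \label{eq:mainnp}\\
\max\{\Omega_\nu,R^*_\np\}&\le R^*_\nu\le\Omega_\nu+3R^*_\np. \label{eq:price}
\end{align}
\end{theorem}
\begin{IEEEproof}
See Subsection~\ref{sub:pfmain}.
\end{IEEEproof}

\begin{corollary}
\label{cor:main}
The following hold for all $N\ge1$ and $K\ge2$.
\begin{enumerate}
\item If all caches are equal, then $\frac{15}{32}\Phi_\np\le R^*_\np\le R^*_\pr\le\Phi_\np$ for arbitrary file sizes.
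\item For $\nu\in\{\pr,\st\}$, we always have $R^*_\nu\le(Q_\nu+3)R^*_\np$, and there are sizes for which $R^*_\nu=Q_\nu R^*_\np>0$.
\item The bounds \eqref{eq:mainp} and \eqref{eq:price} for $\nu=\st$ also hold if privacy is required against every coalition of users that knows the library.
\item With uncharged keys, the optimal private and strongly private rates both lie in $[\frac{15}{32}\Phi_\np,\Phi_\np]$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
1) The objective in \eqref{eq:dual} is concave and symmetric in $\bl$, so equal weights suffice. For equal weights and fixed $s$, the non-private cost of mode $(\cU,s)$ is affine in $|\cU|$. It is therefore least at $\cU=\emptyset$ or $\cU=[K]$. The first choice has the same cost under privacy. The second costs at least $K$, which is no better than the private broadcast mode. Hence $\phi^\pr_\ell\le\phi^\np_\ell$ at equal weights, and $\Phi_\pr\le\Phi_\np$.

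2) User $1$ must be able to decode $W_1$, so $R^*_\np\ge(F_1-M_1)^+\ge\Omega_\nu/Q_\nu$. Now apply \eqref{eq:price}. For the example, take unit files, $M_1=0$ and $M_k=N$ for $k\ge2$. Then $R^*_\np=1$ and $\Omega_\nu=Q_\nu$, and the broadcast mode achieves $Q_\nu$.

3) The scheme of Subsection~\ref{sub:pfach} for $\nu=\st$ is shown there to be private against coalitions. Every scheme with this property is strongly private, so the lower bounds apply.

4) If the one-time pads of that scheme are not charged, its modes are those of $\nu=\np$. For the lower bound, the proof of Theorem~\ref{thm:conv} with $a=0$ involves the caches only through $H(Z_k\mid P)$; see \eqref{eq:entropic}. Uncharged keys do not affect this quantity.
\end{IEEEproof}

\section{Proofs of Theorems~\ref{thm:ach}--\ref{thm:main}}
\label{sec:proofs}

\subsection{Achievability}
\label{sub:pfach}

Consider $\ell$ independent uniform pieces $V_1,\dots,V_\ell$ of $B$ bits each, and suppose that user $k$ wants $V_{e_k}$. We realize each mode $(r,\mathbf m)$ with at most $rB+O(1)$ transmitted bits and $m_kB+O(1)$ bits cached at user $k$. All keys are independent and uniform.

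\subsubsection{The broadcast mode}
If $\ell\le Q_\nu$, the server sends all $\ell$ pieces. Otherwise $\nu=\pr$ and $Q_\nu=K<\ell$, and we use the shuffled delivery of~\cite{GRKDK22}. The server puts the distinct requested pieces into $K$ slots by a uniformly random injection, and fills unused slots with fresh uniform bits. It sends each user's slot number masked by a short key held only by that user. A user then sees $K$ independent uniform strings, an independent uniform slot number of its own, and uniform masked numbers for the others. The law of this view does not depend on the demands.

\subsubsection{The mode $(\cU,s)$}
Assume that $s$ is rational. An irrational $s$ is handled by rational values that decrease to it.

\noindent\underline{Caching:} Each $k\in\cU$ stores a one-time pad of $B$ bits. For $\nu=\np$ the pad is omitted. Each $k\notin\cU$ is assigned $\ell$ virtual users $(k,i)$, $i\in\mathbb Z_\ell$. Add dummy users so that the total number of virtual and dummy users is $bs$ for a positive integer $b$. For suitably divisible $B$, the scheme of~\cite{MN14} with $bs$ users and parameter $b$ stores a fraction $1/s$ of every piece at every user. It serves any demand at rate
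\[
\frac{bs-b}{b+1}\le s-1 .
\]
User $k\notin\cU$ stores a key $S_k\in\mathbb Z_\ell$ and the cache of virtual user $(k,S_k)$.

\noindent\underline{Delivery:} For each $k\in\cU$, the server sends $V_{e_k}$ added to that user's pad. For each $k\notin\cU$, it announces $c_k=e_k-S_k \bmod\ell$. It then sends the transmission of~\cite{MN14} for the demand in which virtual user $(k,i)$ wants piece $i+c_k\bmod\ell$ and every dummy user wants piece $1$. The total rate is at most $|\cU|+s-1$.

\noindent\underline{Decodability and privacy:} A user in $\cU$ removes its pad. A user $k\notin\cU$ decodes as virtual user $(k,S_k)$, whose demand is $e_k$. The broadcast is a function of the pieces, the padded messages and the numbers $c_k$. For $\nu\ne\np$, fix any coalition of users. Given the pieces and the coalition's keys, the padded messages and numbers $c_k$ of all other users are independent and uniform. So the joint law of the coalition's view and the pieces depends only on the coalition's own demands.

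\subsubsection{Memory sharing}
Take a feasible point in Definition~\ref{def:modes}, and split each layer among its modes according to their convex weights. Extend each piece by $O(1)$ fresh uniform bits to meet the divisibility conditions. Run the resulting components with independent randomness. In a component of layer $\ell$, put $e_k=d_k$ if $d_k\le\ell$, and $e_k=1$ otherwise.

User $k$ recovers every piece of $W_{d_k}$. For fixed $\od$ the components are independent, and $e_k$ depends only on $d_k$. Hence the combined scheme inherits the privacy of its components. For $\nu=\st$ the shuffled delivery is never used, so the scheme is private against all coalitions that know the library. This proves $R^*_\nu\le\Phi_\nu$.

A mode with $s>\ell+1$ is dominated by the broadcast mode and may be discarded. The attainable totals $(r,\mathbf m)=\sum_\ell f_\ell(r^{(\ell)},\mathbf m^{(\ell)})$ then form a compact convex set. By the minimax theorem,
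\[
\Phi_\nu=\min_{(r,\mathbf m)}\,\sup_{\bl\ge\mathbf 0}\,[\,r+\bl\cdot(\mathbf m-\bM)]
=\sup_{\bl\ge\mathbf 0}\,\min_{(r,\mathbf m)}\,[\,r+\bl\cdot(\mathbf m-\bM)].
\]
The inner minimum separates over the layers and is continuous in $\bl$. This gives \eqref{eq:dual} and proves Theorem~\ref{thm:ach}.

\subsection{Proof of Converse}
\label{sub:pfconv}

We need two lemmas. The first is the only place where privacy is used. Its proof is the argument for (DP1) in~\cite{ER26}, written for general $N$ and $K$.

\begin{lemma}
\label{lem:over}
In a private scheme, $H(W_n\mid X_\od)\le H(Z_1)$ whenever some user requests file $n$ in $\od$. In a strongly private scheme, this holds for all $n$ and $\od$.
\end{lemma}
\begin{IEEEproof}
If $d_1=n$, the bound follows from \eqref{eq:dec}. Otherwise, let $\od'$ be obtained from $\od$ by changing $d_1$ to $n$. It suffices to show that $(W_n,X_\od)$ and $(W_n,X_{\od'})$ have the same law.

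Suppose that the scheme is private and $d_k=n$ for some $k\ne1$. Then $(Z_k,X_\od)$ and $(Z_k,X_{\od'})$ have the same law, and by \eqref{eq:dec} the same function recovers $W_n$ from either pair. In a strongly private scheme, the condition for user $2$ gives the equality of laws directly.
\end{IEEEproof}

The second lemma reduces to Han's inequality when all weights are equal. We write $Z_\cA=(Z_k)_{k\in\cA}$.

\begin{lemma}[Weighted Han inequality]
\label{lem:han}
Let $\bmu$ and $t_j$ be as in Definition~\ref{def:profile}. There is a random chain $\cA_1\subset\dots\subset\cA_K=[K]$ with $|\cA_j|=j$ such that, for all finite random variables $Z_1,\dots,Z_K,Y$,
\[
\sum_{k=1}^K\mu_kH(Z_k\mid Y)\;\ge\;\frac{\mathbb E\,H(Z_{\cA_1}\mid Y)}{t_1}\;\ge\;\cdots\;\ge\;\frac{\mathbb E\,H(Z_{\cA_K}\mid Y)}{t_K}.
\]
Each entropy is computed for a fixed set, and $\mathbb E$ averages over the chain.
\end{lemma}
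\begin{IEEEproof}
See Appendix~\ref{app:han}.
\end{IEEEproof}

Fix a scheme for problem $\nu$. Let $\overline\Theta=\min\{\Theta_{a,\bmu},Q_\nu\}$ and $\pi_n=\overline\Theta(n)-\overline\Theta(n-1)\in[0,1]$. We will show that
\begin{equation}
\max_{\od}H(X_\od)+aH(Z_1)+\sum_{k}\mu_kH(Z_k\mid P)\;\ge\;\sum_{n=1}^N\pi_nH(W_n). \label{eq:entropic}
\end{equation}
Summation by parts gives $\sum_n\pi_nF_n=\sum_\ell f_\ell\overline\Theta(\ell)$. So \eqref{eq:conv} follows from \eqref{eq:entropic} on dividing by $L$ and letting $\epsilon\to0$.

\subsubsection{Choice of the demand}
Draw the chain of Lemma~\ref{lem:han} and, independently, a uniform $\xi\in(0,1)$. Consider those points $\xi,\xi+1,\xi+2,\dots$ that are at most $\overline\Theta(N)$. There are at most $Q_\nu$ of them.

A point $y$ \emph{selects} the file $n$ with $\overline\Theta(n-1)<y\le\overline\Theta(n)$. Since $\pi_n\le1$, successive points select strictly increasing indices, and file $n$ is selected with probability $\pi_n$.

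A point has \emph{type} $0$ if $y\le a$, and type $j\in[K]$ if $a+j-1<y\le a+j$. Let $n_0$ be the number of points of type $0$, so that $\mathbb E\,n_0\le a$. The profile is the identity on $[0,a]$, so these points select the files $1,\dots,n_0$. The remaining points have types $1,\dots,J$ for some $J\ge0$, with one point of each type. They select files $n_1,\dots,n_J$, and $n_0<n_1<\dots<n_J$.

Put $\cA_0=\emptyset$. For $j\le J$, let the user in $\cA_j\setminus\cA_{j-1}$ request file $n_j$. If $\nu=\pr$, then $n_0+J\le K$, and we let $n_0$ of the other users request the files $1,\dots,n_0$. All remaining demands are arbitrary. Let $X$ be the broadcast for this demand vector.

\subsubsection{The decoding chain}
Fix a realization of $\xi$ and of the chain. Write $W_{[n]}=(W_1,\dots,W_n)$ and
\[
B_j=H(X\mid Z_{\cA_j},W_{[n_j]},P),\qquad 0\le j\le J.
\]
By Lemma~\ref{lem:over}, which is not needed when $a=0$,
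\begin{align}
H(X)&=H(W_{[n_0]})-H(W_{[n_0]}\mid X)+H(X\mid W_{[n_0]})\notag\\
&\ge\sum_{n\le n_0}H(W_n)-n_0H(Z_1)+B_0. \label{eq:start}
\end{align}
For $1\le j\le J$, we have
\begin{align}
B_{j-1}&\ge H(X\mid Z_{\cA_j},W_{[n_j-1]},P) \label{eq:c1}\\
&=H(X,W_{n_j}\mid Z_{\cA_j},W_{[n_j-1]},P) \label{eq:c2}\\
&=H(W_{n_j})-I(W_{n_j};Z_{\cA_j}\mid W_{[n_j-1]},P)+B_j. \label{eq:c3}
\end{align}
Here \eqref{eq:c1} adds conditioning, \eqref{eq:c2} holds because a user in $\cA_j$ decodes $W_{n_j}$, and \eqref{eq:c3} uses the chain rule and the independence of the files and $P$.

Define
\[
g(j,n)=\frac{1}{t_j}\,\mathbb E\,H(Z_{\cA_j}\mid W_{[n]},P).
\]
This function is nonnegative and nonincreasing in $n$. By Lemma~\ref{lem:han}, it is also nonincreasing in $j$, and $g(1,0)\le\sum_k\mu_kH(Z_k\mid P)$.

Let $\pi_{n,j}$ be the probability that file $n$ is selected by a point of type $j$. This event depends only on $\xi$, which is independent of the chain. We combine \eqref{eq:start} with \eqref{eq:c3} for $j=1,\dots,J$, use $B_J\ge0$, and take expectations. This gives
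\begin{equation}
\max_\od H(X_\od)\ge\sum_n\pi_nH(W_n)-aH(Z_1)-\sum_{n=1}^N\sum_{j=1}^K\pi_{n,j}\,t_j\bigl[g(j,n-1)-g(j,n)\bigr]. \label{eq:avg}
\end{equation}

\subsubsection{Telescoping the cache terms}
Let $\omega_{n,j}$ be the length of $[n-1,n]\cap[T_{j-1},T_j]$, so that $\sum_j\omega_{n,j}\le1$. The probability $\pi_{n,j}$ is the length of
\[
\bigl(\overline\Theta(n-1),\overline\Theta(n)\bigr]\cap(a+j-1,\,a+j].
\]
The profile has slope at most $1/t_j$ on $[T_{j-1},T_j]$, and therefore $\pi_{n,j}t_j\le\omega_{n,j}$.

Let $j_n$ be the least $j\in[K]$ with $T_j>n$, or $K$ if there is none. Then $j_0\le j_1\le\cdots$, and $\omega_{n,j}>0$ implies $j_{n-1}\le j\le j_n$. For such $j$, monotonicity gives
\[
0\le g(j,n-1)-g(j,n)\le g(j_{n-1},n-1)-g(j_n,n).
\]
The right side is nonnegative for every $n$. Hence the double sum in \eqref{eq:avg} is at most
\[
\sum_{n=1}^N\bigl[g(j_{n-1},n-1)-g(j_n,n)\bigr]\le g(1,0)\le\sum_k\mu_kH(Z_k\mid P).
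\]
This proves \eqref{eq:entropic} and Theorem~\ref{thm:conv}.

\subsection{Matching the Bounds}
\label{sub:pfmain}

Both \eqref{eq:dual} and \eqref{eq:conv} are sums over layers with the same weights $f_\ell$. It is therefore enough to find, for each $\bl$, one profile that dominates the costs of all layers.

\begin{lemma}
\label{lem:compare}
Let $\bl\in(0,\infty)^K$ and $\ell\in[N]$.
\begin{enumerate}
\item With $C=32/15$, we have $\phi^\np_\ell(C\bl)\le C\,\Theta_{0,\bl}(\ell)$.
\item Let $\mu_k=\min\{\lambda_k,1/3\}$ and $a=\sum_k(\lambda_k-\mu_k)$. Then $\phi^\nu_\ell(3\bl)\le3\,\Theta_{a,\bmu}(\ell)$ for $\nu\in\{\pr,\st\}$.
\end{enumerate}
\end{lemma}

\subsubsection{Preliminaries for Lemma~\ref{lem:compare}}
In part 1 put $\bmu=\bl$ and $a=0$, and in part 2 put $C=3$. Write $\Theta=\Theta_{a,\bmu}$, and call $r/C+\bl\cdot\mathbf m$ the \emph{price} of a mode. We must find a mode, or a convex combination of modes, with price at most $\Theta(\ell)$.

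If $\ell\le a$, then $\Theta(\ell)=\ell$ and the broadcast mode suffices. If $\ell\ge T_K$, then $\Theta(\ell)=a+K$. In that case the mode $([K],1)$ suffices, since its price is $K/C$ in part 1 and at most $a+2K/3$ in part 2.

So assume that $T_{j-1}\le\ell\le T_j$ for some $j\in[K]$. Concavity gives $\Theta(\ell)/\ell\ge(a+j)/T_j$. Hence
\begin{equation}
\text{the broadcast mode suffices if } T_j\le C(a+j). \label{eq:bc}
\end{equation}
Put
\[
t=t_j,\qquad \cU=\{k:\mu_kt>1\},\qquad u=|\cU|,\qquad w=j-u .
\]
From $\sigma(t)=j$ we get $\mu(\cU^c)=w/t$. The set $\cU^c$ is nonempty, since otherwise $\sigma$ would reach the value $j$ before $t$. So the integer $w$ is at least $1$. If $t\ge1$, Definition~\ref{def:profile} gives
\begin{equation}
\Theta(\ell)=\frac{\ell+a(t-1)+\Delta}{t},\qquad\text{where }\Delta=\sum_{i=1}^{j-1}\bigl(t-\max\{1,t_i\}\bigr). \label{eq:theta}
\end{equation}

The function $\sigma$ is concave with $\sigma(0)=0$, so $t_i\le it/j$ for $i\le j$. Put $y=j/t$. Then
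\begin{equation}
\max\{1,t_i\}\le\max\{1,i/y\}=\frac{i+(y-i)^+}{y}. \label{eq:chord}
\end{equation}
The function $\eta(y)=\sum_{i\ge1}(y-i)^+$ is nondecreasing and vanishes on $[0,1]$. With $p=\lfloor y\rfloor$, it satisfies
\begin{equation}
\eta(y)=p\bigl(y-\tfrac12\bigr)-\tfrac12p^2\le\tfrac12\bigl(y-\tfrac12\bigr)^2. \label{eq:eta}
\end{equation}
Summing \eqref{eq:chord} over $i<j$ gives
\begin{equation}
\Delta\ge\frac{(j-1)t}{2}-\frac{\eta(y)}{y}. \label{eq:Delta}
\end{equation}

\subsubsection{Proof of Lemma~\ref{lem:compare}, part 1}
Let $y_0=(j+1)/4$. By \eqref{eq:eta}, $\eta(y_0)\le(j-1)^2/32$.

If $y\ge y_0$, then \eqref{eq:chord} gives
\[
T_j\le\sum_{i=1}^j\max\{1,i/y_0\}\le\frac{j(j+1)/2+\eta(y_0)}{y_0}\le2j+\frac{(j-1)^2}{8(j+1)}\le\frac{17}{8}j\le Cj,
\]
and \eqref{eq:bc} applies.

If $y<y_0$, then $t>4j/(j+1)\ge2$. The mode $(\cU,w)$ has price $(j-1)/C+\ell/t$. By \eqref{eq:Delta} and $yt=j$,
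\[
\frac{\Delta}{t}\ge\frac{j-1}{2}-\frac{\eta(y_0)}{j}\ge\frac{j-1}{2}-\frac{j-1}{32}=\frac{j-1}{C}.
\]
By \eqref{eq:theta}, the price is at most $\Theta(\ell)$.

\subsubsection{Proof of Lemma~\ref{lem:compare}, part 2}
If $t\le3$, then $T_j\le a+3j$ and \eqref{eq:bc} applies. Assume that $t>3$. Every user with $\lambda_k>1/3$ then lies in $\cU$, so
\[
\lambda(\cU)=a+\mu(\cU),\qquad\lambda(\cU^c)=w/t .
\]
From $t_i\le it/j$ we also have
\begin{equation}
\max\{1,t_i\}\le1+(t-1)i/j\qquad(i\le j). \label{eq:chord2}
\end{equation}
There are three cases.

\emph{Case $u=0$.} Here $a=0$, and the mode $(\emptyset,j)$ has price $(j-1)/3+\ell/t$. By \eqref{eq:chord2}, $\Delta\ge(t-1)(j-1)/2\ge t(j-1)/3$. By \eqref{eq:theta}, the price is at most $\Theta(\ell)$.

\emph{Case $u\ge1$ and $t\le11/3$.} Here $j\ge2$, so $(j+1)/2\le3j/4$. By \eqref{eq:chord2},
\[
T_j\le a+j+(t-1)(j+1)/2\le a+3j,
\]
and \eqref{eq:bc} applies.

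\emph{Case $u\ge1$ and $t>11/3$.} Let $s=3w(t-1)/(2t)$, which is at least $1$. Give weight $1/t$ to the broadcast mode and weight $1-1/t$ to the mode $(\cU,s)$. The price of this combination is at most
\[
\frac{\ell}{3t}+\frac{t-1}{t}\Bigl[\frac{u+s-1}{3}+a+\mu(\cU)+\frac{\ell w}{st}\Bigr]=\frac{\ell+a(t-1)+(t-1)\Gamma}{t},
\]
where
\[
\Gamma=\mu(\cU)+\frac{u-1}{3}+\frac{w(t-1)}{2t}.
\]
In view of \eqref{eq:theta}, the following claim completes the proof of Lemma~\ref{lem:compare}.

\begin{claim}
\label{claim:key}
If all $\mu_k\le1/3$, $u\ge1$ and $t>11/3$, then $\Delta\ge(t-1)\Gamma$.
\end{claim}
\begin{IEEEproof}
See Appendix~\ref{app:key}.
\end{IEEEproof}

\subsubsection{Proof of Theorem~\ref{thm:main}}
The upper bounds in \eqref{eq:mainp} and \eqref{eq:mainnp} are given by Theorem~\ref{thm:ach}. Fix $\bl\in(0,\infty)^K$.

With $C=32/15$, Lemma~\ref{lem:compare} and Theorem~\ref{thm:conv} give
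\[
\sum_\ell f_\ell\phi^\np_\ell(C\bl)-C\bl\cdot\bM\le C\Bigl[\sum_\ell f_\ell\Theta_{0,\bl}(\ell)-\bl\cdot\bM\Bigr]\le CR^*_\np .
\]
Taking the supremum over $\bl$ and using \eqref{eq:dual} proves \eqref{eq:mainnp}.

Now let $\nu\in\{\pr,\st\}$, and take $a$ and $\bmu$ from part 2 of Lemma~\ref{lem:compare}. Since $M_1$ is the smallest cache, $\bl\cdot\bM\ge aM_1+\bmu\cdot\bM$. The broadcast mode gives $\phi^\nu_\ell\le\min\{\ell,Q_\nu\}$. Therefore
\[
\sum_\ell f_\ell\phi^\nu_\ell(3\bl)-3\bl\cdot\bM\le3\Bigl[\sum_\ell f_\ell\min\{\Theta_{a,\bmu}(\ell),Q_\nu\}-aM_1-\bmu\cdot\bM\Bigr]\le3R^*_\nu,
\]
which proves \eqref{eq:mainp}.

For the upper bound in \eqref{eq:price}, note that $\Theta_{a,\bmu}(x)\le a$ for $x\le a$, and that $\Theta_{a,\bmu}(x)=a+\Theta_{0,\bmu}(x-a)$ for $x\ge a$. Hence
\[
\phi^\nu_\ell(3\bl)\le\min\{\ell,\,Q_\nu,\,3a+3\Theta_{0,\bmu}(\ell)\}\le\min\{\ell,Q_\nu,3a\}+3\Theta_{0,\bmu}(\ell).
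\]
Let $\alpha_n=\min\{n,Q_\nu,3a\}-\min\{n-1,Q_\nu,3a\}$. These numbers lie in $[0,1]$, vanish for $n>Q_\nu$, and sum to at most $3a$. Summation by parts and the non-private case of Theorem~\ref{thm:conv} give
\begin{align*}
\sum_\ell f_\ell\phi^\nu_\ell(3\bl)-3\bl\cdot\bM
&\le\sum_n\alpha_nF_n-3aM_1+3\Bigl[\sum_\ell f_\ell\Theta_{0,\bmu}(\ell)-\bmu\cdot\bM\Bigr]\\
&\le\sum_n\alpha_n(F_n-M_1)+3R^*_\np\;\le\;\Omega_\nu+3R^*_\np .
\end{align*}
Thus $R^*_\nu\le\Phi_\nu\le\Omega_\nu+3R^*_\np$.

For the lower bound in \eqref{eq:price}, let $A$ be the number of indices $n\le Q_\nu$ with $F_n>M_1$. For $\nu=\pr$, choose a demand vector $\od$ that contains the files $1,\dots,A$. For $\nu=\st$, choose any $\od$. By Lemma~\ref{lem:over},
\[
H(X_\od)\ge I(X_\od;W_{[A]})\ge\sum_{n\le A}\bigl(H(W_n)-H(Z_1)\bigr).
\]
Hence $R^*_\nu\ge\Omega_\nu$. Together with $R^*_\nu\ge R^*_\np$, this completes the proof of Theorem~\ref{thm:main}.

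\section{Discussion}
\label{sec:discussion}

The cache saturation observed in~\cite{ER26} for two users has a counterpart for every $N$ and $K$. The overflow involves only the smallest cache. So by \eqref{eq:price}, no increase of $M_2,\dots,M_K$ can lower the private rate by more than three times the non-private rate of the original system. Moreover, $R^*_\nu/\Omega_\nu\to1$ along any sequence of systems with $R^*_\np/\Omega_\nu\to0$. Lemma~\ref{lem:over} gives the reason. A user must not be able to rule out that the weakest user wants the same file, so the broadcast has to reveal all but $M_1$ of every requested file.

The overflow can be the exact rate, as a direct extension of the scheme at the vertex $V_3$ of~\cite{ER26} shows. Suppose that $M_1\le F_N/2$ and $M_k\ge NM_1$ for $k\ge2$. Take two disjoint blocks $W_{n,0},W_{n,1}$ of size $M_1$ from each file. User $1$ stores secret uniform bits $b_1,\dots,b_N$ and the sum $\bigoplus_nW_{n,b_n}$. Every other user stores $W_{n,0}\oplus W_{n,1}$ for all $n$. The server flips the bit $b_{d_1}$ and announces the resulting vector $(c_n)$. It then sends the blocks $W_{n,c_n}$ and everything outside the blocks. All users decode. The vector $(c_n)$ is uniform, and the broadcast ignores $d_2,\dots,d_K$, so the scheme is strongly private. Therefore $R^*_\st=\Omega_\st=\sum_nF_n-NM_1$ in this range, and $R^*_\pr$ has the same value if $N\le K$.

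Theorem~\ref{thm:main} also limits what more elaborate designs can gain. The layered scheme stores only uncoded file bits and keys, and it never codes across layers. Coded placement, coding across layers and nonlinear operations together can reduce its rate by a factor of at most $3$ with privacy, and at most $32/15$ without.

We do not claim that these constants are the best possible. For equal files and equal caches without privacy, the factor $2.00884$ of~\cite{YMA19} is slightly smaller than ours. Our schemes need long files, and we have not tried to limit subpacketization. The exact heterogeneous trade-off for general $N$ and $K$ remains open.

\appendices

\section{Proof of Lemma~\ref{lem:han}}
\label{app:han}

Let $q_{k,j}=\min\{1,\mu_kt_j\}$. Then $\sum_kq_{k,j}=j$ and $q_{k,K}=1$, and
\begin{equation}
\frac{t_j}{t_{j+1}}\le\frac{q_{k,j}}{q_{k,j+1}}\le1, \label{eq:ratio}
\end{equation}
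with equality on the left whenever $q_{k,j+1}<1$.

\textbf{The chain.} We use the elimination procedure of~\cite{Tille96} to construct sets with $|\cA_j|=j$ and $\Pr(k\in\cA_j)=q_{k,j}$. Start with $\cA_K=[K]$. Given $\cA_{j+1}$, delete exactly one of its elements, choosing $k$ with probability $\delta_k=1-q_{k,j}/q_{k,j+1}$.

We check that these probabilities sum to $1$. Every user with $q_{k,j+1}=1$ belongs to $\cA_{j+1}$ almost surely. All other users have the same value $\delta_k=1-t_j/t_{j+1}$. Since $|\cA_{j+1}|$ is fixed, the sum $\sum_{k\in\cA_{j+1}}\delta_k$ is almost surely constant. It therefore equals its mean,
\[
\sum_kq_{k,j+1}\delta_k=\sum_k(q_{k,j+1}-q_{k,j})=1 .
\]
Finally, $\Pr(k\in\cA_j)=q_{k,j+1}(1-\delta_k)=q_{k,j}$, as required.

\textbf{The inequalities.} We apply Shearer's argument~\cite{CGFS86} to each deletion. Condition on $\cA_{j+1}=\cA$, and put $h_k=H(Z_k\mid Z_{\cA\cap[k-1]},Y)$ for $k\in\cA$. The chain rule, and the fact that conditioning does not increase entropy, give
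\[
H(Z_\cA\mid Y)=\sum_{k\in\cA}h_k,\qquad H(Z_{\cA_j}\mid Y)\ge\sum_{k\in\cA_j}h_k .
\]
By \eqref{eq:ratio}, each $k\in\cA$ survives with probability at least $t_j/t_{j+1}$. Averaging gives
\[
\mathbb E\,H(Z_{\cA_j}\mid Y)\ge\frac{t_j}{t_{j+1}}\,\mathbb E\,H(Z_{\cA_{j+1}}\mid Y).
\]
The first inequality of the lemma follows from $\mathbb E\,H(Z_{\cA_1}\mid Y)=\sum_kq_{k,1}H(Z_k\mid Y)$ and $q_{k,1}\le\mu_kt_1$.

\section{Proof of Claim~\ref{claim:key}}
\label{app:key}

Keep $t$, $j$, $\cU$ and the weights outside $\cU$ fixed. Let the weights $\mu_k$, $k\in\cU$, range over the box $[1/t,1/3]^u$, which contains the given weights. Throughout this box, $\sigma(t)=j$.

Since $\sigma(x)=\min_{\mathcal V\subseteq[K]}\bigl(|\mathcal V|+x\,\mu(\mathcal V^c)\bigr)$, we have
\[
t_i=\max_{\mathcal V:\,|\mathcal V|<i}\frac{i-|\mathcal V|}{\mu(\mathcal V^c)},
\]
which is a convex function of $\bmu$. Hence $\Delta=\sum_{i<j}(t-\max\{1,t_i\})$ is concave on the box, while $\Gamma$ is affine. It suffices to prove $\Delta\ge(t-1)\Gamma$ at the vertices.

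At a vertex, some number $v$ of the weights in $\cU$ equal $1/3$, and the other $u-v$ equal $1/t$. Put $\rho=(t+1)/(2t)$. Since $t\ge3$, we have $1/3+1/t\le\rho$. At this vertex,
\begin{align}
\sigma(x)&=v\min\{1,x/3\}+(j-v)x/t\qquad(0\le x\le t), \label{eq:vsigma}\\
\Gamma&=\frac{2v-1}{3}+(u-v)\Bigl(\frac13+\frac1t\Bigr)+w\rho-\frac wt. \label{eq:vGamma}
\end{align}

\medskip\noindent\textbf{1) The case $v=0$.} Since $u,w\ge1$, equation \eqref{eq:vGamma} gives
\[
\Gamma=(u-1)\Bigl(\frac13+\frac1t\Bigr)+w\rho-\frac{w-1}{t}\le(j-1)\rho .
\]
By \eqref{eq:vsigma}, $t_i=it/j$, so \eqref{eq:Delta} holds with $y=j/t$. Moreover,
\[
\frac{\eta(y)}{y}\le\frac{y-1/t}{2}=\frac{j-1}{2t}.
\]
Indeed, $\eta(y)=0$ if $y\le1$. If $y>1$, then \eqref{eq:eta} gives $\eta(y)/y\le(y-\frac12)/2$, and $t\ge2$. Consequently
\[
\Delta\ge\frac{(j-1)t}{2}-\frac{j-1}{2t}=(t-1)(j-1)\rho\ge(t-1)\Gamma .
\]

\medskip\noindent\textbf{2) The case $v\ge1$.} Now \eqref{eq:vGamma} gives
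\begin{equation}
\Gamma\le\frac{2v-1}{3}+(j-v)\rho-\frac1t. \label{eq:Gup}
\end{equation}
On $[0,t]$ the function $\sigma$ is concave. Its slope there is at least $1/t$, because $j-v\ge w\ge1$. Hence
\[
\beta(z)=t-\max\{1,\sigma^{-1}(z)\},\qquad0\le z\le j,
\]
is concave and satisfies $\beta(z)\le t-1$ and $\beta(z)\le t(j-z)$. By concavity, $\beta(i)\ge\int_{i-1/2}^{i+1/2}\beta(z)\,dz$ for $1\le i<j$. Therefore
\[
\Delta=\sum_{i=1}^{j-1}\beta(i)\ge\int_{1/2}^{j-1/2}\beta(z)\,dz\ge\int_0^j\beta(z)\,dz-\frac{t-1}{2}-\frac t8 .
\]
The last integral is the area of the region $\{(x,z):1\le x\le t,\ 0\le z\le\sigma(x)\}$. By \eqref{eq:vsigma}, this area is
\[
\int_1^t\sigma(x)\,dx=v\Bigl(t-\frac53\Bigr)+(j-v)(t-1)\rho .
\]
Combining these bounds with \eqref{eq:Gup}, and then using $v\ge1$, we obtain
\[
\Delta-(t-1)\Gamma\;\ge\;\frac{v(t-3)}{3}-\frac{t-1}{6}+\frac{t-1}{t}-\frac t8\;\ge\;\frac{t}{24}+\frac16-\frac1t .
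\]
The right side increases with $t$ and equals $\frac{23}{72}-\frac3{11}>0$ at $t=11/3$. This proves the claim.

\end{document}
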